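# A Stage Barrier for Order-Optimal Preconditioners of Gauss–Legendre Runge–Kutta–Nyström Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clines, Howle, and Long (2022, arXiv:2206.08991) precondition implicit Runge–Kutta–Nyström stage equations by replacing the Butcher matrix with a weakly positive definite matrix $P$. They bound the resulting condition number independently of the timestep and mesh size. We determine how such a bound must depend on the number of stages $s$ for the Gauss–Legendre method applied to the wave and Klein–Gordon equations, with left preconditioning and exact subsolves. In their norm, the bound grows at least linearly in $s$ for every triangular $P$, and more generally whenever the eigenvalues of $P$ keep a fixed angle $\eta$ from the negative real axis. A symmetric positive definite $P$ attains linear growth. When the stages are weighted by the quadrature weights and the coefficient of the mass matrix may also be changed, the best bound is of order $1+s\eta^{3/2}$, up to a power of $\log(2\pi/\eta)$. In that setting, a bound independent of $s$ requires subsolves almost as indefinite as those of an exact solver.

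## 1. Introduction

Fully implicit Runge–Kutta (IRK) and Runge–Kutta–Nyström (IRKN) methods reach arbitrarily high order, at the price of a linear system coupling all $s$ stages. A preconditioner for this system is called order optimal if the condition number has a bound independent of the timestep $h_t$ and the mesh size $h$. In [13], Mardal *et al.* obtained such bounds for parabolic problems. In [2], Clines *et al.* extended them to hyperbolic problems and to the LD and DU preconditioners of Rana *et al.* [15]. These bounds depend on $s$, and the condition numbers computed in [2] grow with $s$, most strongly in the hyperbolic case.

For parabolic problems, growth with the order can be avoided, as Smears [17] showed for discontinuous Galerkin timestepping. For second-order equations, van der Houwen and Messina [10] studied approximations of the IRKN matrix with real eigenvalues, and Kirby *et al.* [11] describe the LD iteration counts as growing little with $s$. Outrata and Rani [14], following Gander and Outrata [6], analyze the spectra of related preconditioners for the first-order form of the wave equation. We know of no earlier lower bound on the condition number that covers every choice of the approximating matrix.

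In this paper, we prove such a bound for Gauss–Legendre IRKN methods and show that its order in $s$ is sharp. We also quantify how much can be gained by allowing complex shifts in the subsolves.

Let $\Omega\subset\mathbb R^d$ be a bounded polygonal Lipschitz domain. Let $\alpha$ be continuous and positive on $\overline\Omega$, and let $\beta$ be bounded and nonnegative. We consider

$$u_{tt}=-\mathcal Ku+g,\qquad \mathcal Ku:=-\nabla\cdot(\alpha\nabla u)+\beta u,$$

with homogeneous Dirichlet, Neumann, or mixed boundary conditions. The results hold for each problem of this form.

Section 2 describes the discretization and the preconditioners. Section 3 states the theorems and derives the lower bounds from two propositions about a determinant. Conclusions are drawn in section 4. The appendices prove the propositions and construct the preconditioners that give the upper bounds.

## 2. Time and space discretization

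Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. The Euclidean vector norm is $|\cdot|$, its matrix norm is $\|\cdot\|$, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values.

### 2.1. Gauss–Legendre IRKN methods

Let $\hat A$ be the matrix of the $s$-stage Gauss–Legendre method, with weights $b_i$ and nodes $c_1<\dots<c_s$. As in [2], the IRKN matrix is $A=\hat A^2$. We put $B=\operatorname{diag}(b_i)$ and $|y|_b=|B^{1/2}y|$, and we write $\|\cdot\|_b$ for the induced matrix norm.

With $\|u\|_V^2=\int_\Omega u^2+h_t^2(\alpha|\nabla u|^2+\beta u^2)$, we use two norms for the stage variables:

$$\|\mathbf k\|_{\mathbf V}^2=\sum_{i=1}^s\|k_i\|_V^2,\qquad \|\mathbf k\|_{\mathbf V,b}^2=\sum_{i=1}^sb_i\|k_i\|_V^2 .$$

The first is the norm of [2]. The second is the mean square, over the step, of the polynomial interpolating the stages.

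### 2.2. Finite element discretization

Take conforming finite element spaces with the usual approximation property as $h\to0$. Let $M$ be the mass matrix and $F$ the matrix of $\mathcal K$. The stage matrix and its preconditioner are

$$\mathcal A_h=I\otimes M+h_t^2A\otimes F,\qquad \mathcal P_h=Q\otimes M+h_t^2P\otimes F,$$

where $Q$ and $P$ are real nonsingular $s\times s$ matrices, independent of $h$ and $h_t$.

Let $p_1,\dots,p_s$ be the eigenvalues of $Q^{-1}P$. After triangularization, applying $\mathcal P_h^{-1}$ takes one subsolve with each matrix $M+h_t^2p_jF$. We assume these subsolves are exact. For $0<\eta\le\pi$, we say that the pair $(Q,P)$ *has angle $\eta$* if

$$|\arg p_j|\le\pi-\eta,\qquad j=1,\dots,s .$$

The class of [2] has $Q=I$ and $P$ weakly positive definite, which means that $P$ has no eigenvalue in $(-\infty,0]$. These are exactly the pairs $(I,P)$ with some positive angle. The Jacobi, Gauss–Seidel, upper triangular, LD, and DU choices are all triangular, so they have angle $\pi$ whenever they belong to this class. At the other extreme, an eigenvalue close to the negative axis makes its subsolve a weakly damped Helmholtz problem.

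## 3. Analysis of the stage equations and preconditioner

Fix a pair with a positive angle. For $z\ge0$, define

$$R(z)=(I+zA)^{-1},\qquad H(z)=R(z)(Q+zP).$$

The function $H$ is continuous and invertible on $[0,\infty]$, with $H(\infty)=A^{-1}P$.

The eigenvectors of $M^{-1}F$ are orthogonal in $V$. In this basis, as in [6, 14], the matrix $\mathcal P_h^{-1}\mathcal A_h$ is the direct sum of the blocks $H(z)^{-1}$, where $z$ runs over the eigenvalues of $h_t^2M^{-1}F$. By Weyl's law and the convergence of Galerkin eigenvalues, these values become dense in $[0,\infty)$ when $h_t\to0$ and $h\to0$ sufficiently fast. Therefore, in the norm of $\mathbf V$,

$$\kappa:=\sup_{h,h_t}\kappa(\mathcal P_h^{-1}\mathcal A_h)=\sup_{z\ge0}\|H(z)\|\;\sup_{z\ge0}\|H(z)^{-1}\| .$$

Thus $\kappa$ is the best constant in the order-optimality bound of [2]. The best constant $\kappa_b$ for the weighted norm is given by the same formula with $\|\cdot\|_b$.

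**Theorem 3.1.** *Let $s\ge1$ and $0<\eta\le\pi$. Every pair $(Q,P)$ with angle $\eta$ satisfies*

$$\kappa\ge\eta^4s/C .$$

*The pair $Q=I$, $P=(AA^T)^{1/2}$ has angle $\pi$ and satisfies $\kappa\le Cs$.*

In the weighted norm we can also identify the power of $\eta$.

**Theorem 3.2.** *Let $s\ge1$, $0<\eta\le\pi$, and $\ell=\log(2\pi/\eta)$. Every pair with angle $\eta$ satisfies*

$$\kappa_b\ge\frac{s\eta^{3/2}}{C\ell^5}.$$

*Some pair with angle $\eta$, not necessarily with $Q=I$, satisfies $\kappa_b\le1+Cs\eta^{3/2}$.*

The upper bounds are proved in Appendix D. The lower bounds come from estimating one quantity in two ways. Put $\Psi(z)=\det(I+z^{-1}A^{-1})$ and

$$\Delta:=\sup_{z>0}\left|\log\frac{\det H(z)}{\det H(\infty)}\right|=\sup_{z>0}\left|\log\prod_{j=1}^s\Big(1+\frac1{p_jz}\Big)-\log\Psi(z)\right| . \tag{3.1}$$

The immediate estimate $\Delta\le s\log\kappa$ is too weak to force any growth of $\kappa$. However, $A$ differs by rank two from a matrix that is negative semidefinite in the weighted inner product, so it has many approximate resonances. These force most rows of $H(z)$, in a suitable basis, to be nearly independent of $z$. This gives a much stronger estimate, proved in Appendix B.

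**Proposition 3.3.** *Every pair with a positive angle satisfies*

$$\Delta\le C\sqrt{s\kappa}\qquad\text{and}\qquad\Delta\le C\kappa_b\log^2(2+s/\kappa_b).$$

In the other direction, $\log\Psi$ is small to the right of $z=4s(s+1)$ and rises steeply to its left. The logarithm of the product in (3.1) is analytic in a sector, and it cannot follow this transition. This is proved in Appendix C.

**Proposition 3.4.** *Every pair with angle $\eta$ satisfies*

$$\Delta\ge\frac{s\eta^{3/2}}{C\ell^3}-C\ell .$$

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Fix a large absolute constant $C_1$. If $s\eta^{3/2}\le C_1\ell^4$, both bounds follow from $\kappa,\kappa_b\ge1$. Otherwise Proposition 3.4 gives $\Delta\ge s\eta^{3/2}/(C\ell^3)$, and Proposition 3.3 yields

$$\kappa\ge\frac{s\eta^3}{C\ell^6}\ge\frac{s\eta^4}{C}.$$

For $t=\kappa_b/s$ it yields

$$t\log^2(2+1/t)\ge\frac{\eta^{3/2}}{C\ell^3}. \tag{3.2}$$

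If $t\ge1$ there is nothing more to prove. If $t<1$, the left side of (3.2) is at most $C\sqrt t$, so $\log(2+1/t)\le C\ell$. Inserting this in (3.2) gives $t\ge\eta^{3/2}/(C\ell^5)$. ∎

We record three consequences.

First, a bound $\kappa_b\le K$ forces

$$\eta\le C\big(K\log^5(2s)/s\big)^{2/3}.$$

By Lemma A.1, the exact pair $(I,A)$ already has angle $s^{-2/3}/C$. A preconditioner with $\kappa_b$ bounded in $s$ can therefore improve on the angle of the exact solver only by a power of $\log s$.

Second, when $Q=I$ the large condition number is not caused by a few outliers. Since $H(0)=I$, the extreme singular values of $H(z)^{-1}$ sweep out a whole interval whose endpoints have ratio $\kappa$. The polynomial min–max bound for conjugate gradients is attained [7]. Hence, for $\kappa\ge2$ and $\epsilon\le1/2$, conjugate gradients on the preconditioned normal equations in $\mathbf V$ needs on the order of $\kappa\log(1/\epsilon)$ steps to reduce the preconditioned residual by $\epsilon$, in the worst case over $h$, $h_t$, and the data.

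Third, the barrier is specific to the hyperbolic problem. For the parabolic stage matrix $I\otimes M+h_t\hat A\otimes F$, the construction of Appendix D.1 has angle $\pi$ and gives $\kappa_b\le6$ for every $s$. For the hyperbolic matrix, the best $\kappa_b$ at angle $\pi$ is of exact order $s$.

## 4. Conclusions

For Gauss–Legendre IRKN methods, the order-optimality bound of [2] cannot be made independent of the number of stages by any choice of triangular coefficients. A change of stage basis does not achieve this, and neither do complex shifts in a fixed sector. The best possible growth is linear, and it is attained with $s$ independent symmetric positive definite subsolves. In the weighted norm, with both $Q$ and $P$ free, the best constant at angle $\eta$ is of order $1+s\eta^{3/2}$, up to a factor $\ell^5$.

These are worst-case statements over $h$ and $h_t$, and we have not optimized the constants. They give no lower bound on GMRES iteration counts, and they do not cover monolithic multigrid or preconditioners with more than one subsolve per stage. The correct power of $\ell$ in Theorem 3.2 and of $\eta$ in Theorem 3.1 remain open.

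## References

[1] B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin, *Wavelet-like bases for the fast solution of second-kind integral equations*, SIAM J. Sci. Comput., 14 (1993).

[2] M. R. Clines, V. E. Howle, and K. R. Long, *Efficient order-optimal preconditioners for implicit Runge–Kutta and Runge–Kutta–Nyström methods applicable to a large class of parabolic and hyperbolic PDEs*, arXiv:2206.08991, 2022.

[3] K. Dekker and J. G. Verwer, *Stability of Runge–Kutta Methods for Stiff Nonlinear Differential Equations*, North-Holland, 1984.

[4] *NIST Digital Library of Mathematical Functions*.

[5] M. J. Gander, I. G. Graham, and E. A. Spence, *Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?*, Numer. Math., 131 (2015).

[6] M. J. Gander and M. Outrata, *Spectral analysis of implicit s-stage block Runge–Kutta preconditioners*, SIAM J. Sci. Comput., 46 (2024).

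[7] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979).

[8] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[10] P. J. van der Houwen and E. Messina, *Parallel linear system solvers for Runge–Kutta–Nyström methods*, J. Comput. Appl. Math., 82 (1997).

[11] R. C. Kirby, S. P. MacLachlan, and P. D. Brubeck, *Automated Runge–Kutta–Nyström time stepping for finite element methods in Irksome*, arXiv:2508.20255, 2025.

[12] S. Leveque, L. Bergamaschi, Á. Martínez, and J. W. Pearson, *Parallel-in-time solver for the all-at-once Runge–Kutta discretization*, SIAM J. Matrix Anal. Appl., 45 (2024).

[13] K.-A. Mardal, T. K. Nilssen, and G. A. Staff, *Order-optimal preconditioners for implicit Runge–Kutta schemes applied to parabolic PDEs*, SIAM J. Sci. Comput., 29 (2007).

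[14] M. Outrata and A. Rani, *Spectral analysis of a class of IRK stage preconditioners for linear wave equations*, arXiv:2609.34620, 2026.

[15] M. M. Rana, V. E. Howle, K. Long, A. Meek, and W. Milestone, *A new block preconditioner for implicit Runge–Kutta methods for parabolic PDE problems*, SIAM J. Sci. Comput., 43 (2021).

[16] E. B. Saff and R. S. Varga, *Zero-free parabolic regions for sequences of polynomials*, SIAM J. Math. Anal., 7 (1976).

[17] I. Smears, *Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method*, IMA J. Numer. Anal., 37 (2017).

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

## Appendix A. Estimates for the Gauss–Legendre Matrix

We use the following classical facts. The Gauss–Legendre coefficients satisfy [8, Ch. IV]

$$B\hat A+\hat A^TB=bb^T,\qquad \det(I-\zeta\hat A)=\sum_{j=0}^s\frac{(2s-j)!\,s!}{(2s)!\,j!\,(s-j)!}(-\zeta)^j, \tag{A.1}$$

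and [18, §§6.21, 15.3]

$$b_i\asymp\frac{\sqrt{c_i(1-c_i)}}{s}\asymp\frac{\min(i,s+1-i)}{s^2}. \tag{A.2}$$

The polynomial in (A.1) is the denominator of the diagonal Padé approximant to $e^\zeta$. Its zeros $\lambda_1,\dots,\lambda_s$ are the eigenvalues of $D:=\hat A^{-1}$. The parabola theorem [16] states that the numerator, whose zeros are the $-\lambda_j$, has no zero $x+\mathrm iy$ with $x>-(s+1)$ and $y^2\le4(s+1)(x+s+1)$. Consequently

$$|\operatorname{Im}\lambda_j|+2\operatorname{Re}\lambda_j\ge2s+2. \tag{A.3}$$

By (A.1) and the finite series for spherical Hankel functions, $\Psi(4x^2)=x^2\big(\mathsf j_s(x)^2+\mathsf y_s(x)^2\big)$. The formula for this sum of squares [4, §10.49(iv)] reads

$$\Psi(z)=\sum_{m=0}^s\binom{2m}{m}z^{-m}\prod_{j=0}^{m-1}\big(s(s+1)-j(j+1)\big). \tag{A.4}$$

Call a matrix *accretive* if its Hermitian part in the $b$-inner product is positive semidefinite. By (A.1), $\hat A$ is accretive, and hence so is $D$. An accretive matrix $Z$ with eigenvalues $\zeta_j$ satisfies

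$$\|Z\|_b\le\max_j|\zeta_j|+2\sum_j\operatorname{Re}\zeta_j. \tag{A.5}$$

Indeed, in a $b$-orthonormal Schur basis, the strictly triangular part of $Z$ has Frobenius norm at most $\|Z+Z^*\|_F\le\operatorname{tr}(Z+Z^*)$.

**Lemma A.1.** *We have $\operatorname{Re}\lambda_j\ge2$, $|\lambda_j|\le5s$, and $\sum_j\lambda_j=s(s+1)$. For every $\gamma>0$,*

$$\sum_{\operatorname{Re}\lambda_j\le\gamma}\frac1{\operatorname{Re}\lambda_j}\le C\sqrt{\gamma/s}. \tag{A.6}$$

*In particular, $\operatorname{Re}\lambda_j\ge s^{1/3}/C$, and $(I,A)$ has angle $s^{-2/3}/C$.*

*Proof.* The polynomial in (A.1) is a multiple of the Laguerre polynomial $L_s^{(-2s-1)}(-\zeta)$. By the Laguerre recurrence, its zeros are the eigenvalues of $\Lambda+\mathrm iT$. Here $\Lambda=\operatorname{diag}(2,4,\dots,2s)$, and $T$ is symmetric and tridiagonal, with zero diagonal and

$$T_{m,m+1}=\sqrt{s(s+1)-m(m+1)}\le s+\tfrac12 .$$

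The first three assertions follow from the numerical range, norm, and trace of $\Lambda+\mathrm iT$.

Put $\Gamma=\Lambda+(2s+2)I-T$. Then

$$v^*\Gamma v\ge\sum_m2m|v_m|^2+\sum_{m<s}T_{m,m+1}|v_m-v_{m+1}|^2. \tag{A.7}$$

We claim that $v^*\Gamma v=1$ implies $|v_m|^2\le6/\sqrt{sm}$, or equivalently that $(\Gamma^{-1})_{mm}\le6/\sqrt{sm}$. For $m>s/4$ this follows from the first sum in (A.7). For $m\le s/4$, put $k=\lfloor\sqrt{s/m}\rfloor$. Some index $l\in[m,m+k-1]$ has $|v_l|^2\le1/(2mk)$. Since $m+k-1\le s/2$, the off-diagonal entries of $T$ between $m$ and $l$ are at least $s/2$. Thus $|v_m-v_l|^2\le2k/s$, and

$$|v_m|^2\le\frac1{mk}+\frac{4k}s\le\frac6{\sqrt{sm}}.$$

Let $u_j$ be orthonormal Schur vectors of $\Lambda+\mathrm iT$. Consider only the indices with $\operatorname{Im}\lambda_j\ge0$ and $\operatorname{Re}\lambda_j\le\gamma$. By (A.3),

$$g_j:=u_j^*\Gamma u_j=\operatorname{Re}\lambda_j+2s+2-\operatorname{Im}\lambda_j\le3\operatorname{Re}\lambda_j\le3\gamma .$$

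By (A.7), the coordinates $m>3\gamma$ contribute at most $1/(6\gamma)\le1/(2g_j)$ to $|\Gamma^{-1/2}u_j|^2$. Using Bessel's inequality for the other coordinates, we get

$$\sum_j\frac1{g_j}\le\sum_j|\Gamma^{-1/2}u_j|^2\le\sum_{m\le3\gamma}(\Gamma^{-1})_{mm}+\frac12\sum_j\frac1{g_j}.$$

Hence $\sum_j1/g_j\le24\sqrt{3\gamma/s}$, and conjugate symmetry gives (A.6).

Taking $\gamma=\min_j\operatorname{Re}\lambda_j$ gives the lower bound on the real parts. The assertion about the angle follows because $A$ has eigenvalues $\lambda_j^{-2}$ and

$$|\arg\zeta|\le\frac\pi2-\frac{\operatorname{Re}\zeta}{|\zeta|}\qquad\text{when }\operatorname{Re}\zeta>0. \tag{A.8}$$

∎

**Lemma A.2.** *We have $\|\hat A\|_b\le2$ and $\|D\|_b\le Cs^2$. For all $\omega>0$,*

$$\|R(\omega^2)\|_b\le C\big(1+\min(\omega,s^2/\omega)\big),\qquad\|R(\omega^2)\|\le Cs .$$

*Proof.* For real $\omega$, let $G(\omega)=(D+\mathrm i\omega I)^{-1}$. This matrix is accretive, and

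$$R(\omega^2)=I-\frac{\mathrm i\omega}2\big(G(\omega)-G(-\omega)\big). \tag{A.9}$$

The matrix $D$ differentiates, at the nodes, the polynomials of degree at most $s$ that vanish at $0$. Let $L$ be the Legendre polynomial of degree $s$ on $[0,1]$ with $L(1)=1$, and put $\theta_i=c_iL'(c_i)$. Lagrange interpolation, Legendre's equation, and the formula for the Gauss weights give

$$D_{ij}=\frac{\theta_i}{\theta_j(c_i-c_j)}\quad(i\ne j),\qquad D_{ii}=\frac1{2c_i(1-c_i)},\qquad\theta_i^{-2}=\frac{b_i(1-c_i)}{c_i}.$$

Let $y=G(\omega)f$. For a smooth real function $\chi$ on $(0,1)$, put $\psi(t)=t\chi(t)/(1-t)$. Substituting the entries of $D$ gives

$$2\operatorname{Re}\sum_ib_i\chi(c_i)f_i\bar y_i=-\sum_ib_i\chi'(c_i)|y_i|^2+\sum_{i,j}\psi[c_i,c_j]\frac{\bar y_iy_j}{\theta_i\theta_j}, \tag{A.10}$$

where $\psi[c_i,c_j]$ is the Löwner matrix of divided differences, with $\psi'(c_i)$ on the diagonal.

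First take the classical weight $\chi=(1-t)/t$ (see [3]). Then $\psi=1$, and Cauchy–Schwarz gives

$$\sum_ib_ic_i^{-2}|y_i|^2\le4|f|_b^2. \tag{A.11}$$

In particular $\|G(\omega)\|_b\le2$, and $\omega=0$ gives $\|\hat A\|_b\le2$. By (A.5) and Lemma A.1, we also have $\|D\|_b\le Cs^2$ and

$$\|G(\pm\omega)\|_b\le\frac2\omega+\frac{8s(s+1)}{\omega^2}\qquad(\omega\ge10s).$$

With (A.9), these estimates prove the bound on $\|R(\omega^2)\|_b$.

Next take $\chi=\sqrt{1-t}$. With $a_i=\sqrt{1-c_i}$,

$$\psi[c_i,c_j]=\frac{1+(a_ia_j)^{-1}}{a_i+a_j}.$$

This matrix is positive semidefinite, because the Cauchy matrix $[1/(a_i+a_j)]$ is. So (A.10) gives

$$\sum_ib_i(1-c_i)^{-1/2}|y_i|^2\le4|f|_b|y|_b .$$

Also, (A.11) gives $\sum_ib_ic_i^{-1}|y_i|^2\le2|f|_b|y|_b$. Adding these and using (A.2), we find $|y|^2/s\le C|f|_b|y|_b$. Since $|f|_b^2\le C|f|^2/s$, it follows that

$$\|G(\omega)\|^2\le C\|G(\omega)\|_b .$$

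For $0<\omega\le s^2$ we have $\omega^2\|G(\pm\omega)\|_b\le Cs^2$, so (A.9) gives $\|R(\omega^2)\|\le Cs$. For $\omega>s^2$, (A.2) gives $\|R(\omega^2)\|\le C\sqrt s\,\|R(\omega^2)\|_b\le C\sqrt s$. ∎

## Appendix B. Proof of Proposition 3.3

Put $W=(sB)^{1/2}$ and $X=W\hat AW^{-1}$. Conjugation by $W$ turns $\|\cdot\|_b$ into $\|\cdot\|$. By (A.1),

$$X=S+\tfrac12ee^T,\qquad S^T=-S,\qquad e=(\sqrt{b_i})_{i=1}^s .$$

With $N=S^TS$, it follows that

$$X^2=-N+\tfrac12(Se)e^T+\tfrac12ee^TX. \tag{B.1}$$

The next lemma uses a multiscale basis with two vanishing moments, in the manner of Alpert *et al.* [1]. Here the basis is built on the spectrum of $N$.

**Lemma B.1.** *There is an orthonormal basis $\mathcal B$ of $\mathbb R^s$ with the following property. Suppose that $E$ is a real $s\times s$ matrix and that $Y(z)=(I+zX^2)^{-1}E$ satisfies $\|Y(z)\|\le1$ for all $z>0$. Then, for every $z>0$ and every nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,*

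$$\sum_{w\in\mathcal B}\varphi\big(|w^TY(z)|\big)\le C\sum_{j=1}^s\log(2s/j)\,\varphi(C/j). \tag{B.2}$$

*Proof.* We begin by constructing the basis. By Lemma A.2, the eigenvalues of $N$ are at most $4$. Since $S=X$ on $e^\perp$, at most one of them is smaller than $\|X^{-1}\|^{-2}$, and $\|X^{-1}\|\le Cs^2$. If there is such an exceptional eigenvalue, put its unit eigenvector in $\mathcal B$.

For every other eigenvalue $\nu$, the number $-\log\nu$ lies in an interval $[t,t+1)$ with $t$ an integer and $-2\le t\le4\log s+C$. Put

$$\varrho_t=s\exp\big(-|t-2\log s|/2\big).$$

In this range of $t$ we have $\varrho_t\ge1/C$, and Lemma A.2 gives

$$\|(I+\zeta X^2)^{-1}\|\le C\varrho_t\qquad\text{for }\log\zeta\in[t,t+1). \tag{B.3}$$

For a dyadic interval $J\subseteq[t,t+1)$, take the span of the nonexceptional eigenvectors with $-\log\nu\in J$. Let $\mathcal E_J$ be this span if $|J|=1$, and its intersection with $\{e,Se\}^\perp$ if $|J|<1$. If $|J|<1$, $\log\zeta\in J$, and $w\in\mathcal E_J$ is a unit vector, then (B.1) gives

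$$|w^T(I+\zeta X^2)|=|w^T(I-\zeta N)|\le\exp(|J|)-1\le2|J|. \tag{B.4}$$

By (B.3), it follows that $\mathcal E_J=\{0\}$ unless $|J|\ge1/(C\varrho_t)$.

If $J'$ and $J''$ are the halves of $J$, then $\mathcal E_{J'}\oplus\mathcal E_{J''}$ has codimension at most four in $\mathcal E_J$. Assign to $J$ an orthonormal basis of its orthogonal complement in $\mathcal E_J$. The vectors assigned to all the intervals complete the orthonormal basis $\mathcal B$.

We now estimate the rows. From $(I+zX^2)Y(z)=(I+\zeta X^2)Y(\zeta)$ we obtain

$$(\zeta-z)Y(z)=(I+\zeta X^2)\big(\zeta Y(\zeta)-zY(z)\big).$$

Let $w$ be assigned to $J$, and put $d_J=\min(1,\operatorname{dist}(\log z,J))$. If $|J|<1$ and $d_J>0$, then (B.4) bounds $|w^TY(z)|$ by $2|J|(\zeta+z)/|\zeta-z|\le C|J|/d_J$. Together with $\|Y(z)\|\le1$, this gives in all cases

$$|w^TY(z)|\le\frac{C}{1+d_J/|J|}. \tag{B.5}$$

Finally, we arrange $\mathcal B$ in lists so that the $j$-th vector of each list satisfies $|w^TY(z)|\le C/j$.

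- For each interval $[t,t+1)$ at distance at least one from $\log z$, list all its vectors by decreasing $|J|$. The $j$-th has $j\le8/|J|$ and $d_J=1$. The list has length at most $C\varrho_t$.
- For each of the at most three remaining unit intervals, make one list for each length $|J|=2^{-n}$, where $2^n\le Cs$. Order it by increasing distance from $\log z$. The $j$-th vector has $j\le8(1+d_J/|J|)$. The list has length at most $4\cdot2^n$.
- The exceptional vector, if present, forms its own list.

The stated bound follows from (B.5). For $1\le j\le s$, at most $C\log(2s/j)$ lists have length at least $j$. This proves (B.2). ∎

We now prove Proposition 3.3.

*Proof.* With $E_0=Q-A^{-1}P$, we have $H(z)-H(\infty)=R(z)E_0$. Therefore

$$H(z)H(\infty)^{-1}=I+R(z)E_0H(\infty)^{-1},\qquad H(\infty)H(z)^{-1}=I-R(z)E_0H(z)^{-1}. \tag{B.6}$$

It suffices to bound the logarithms of both determinants from above.

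For the weighted norm, put $K=\sup_z\|H(z)\|_b$. Lemma B.1 applies to $Y(z)=WR(z)E_0W^{-1}/(2K)$. Conjugate (B.6) by $W$, and apply Hadamard's inequality to the rows in the basis $\mathcal B$. This gives

$$\Delta\le\sup_z\sum_{w\in\mathcal B}\log\big(1+2\kappa_b|w^TY(z)|\big)\le C\sum_{j=1}^s\log(2s/j)\log(1+C\kappa_b/j).$$

For $j\le\kappa_b$, use $\log(2s/j)\le\log(2+s/\kappa_b)+\log(2\kappa_b/j)$. These terms total at most $C\kappa_b\log(2+s/\kappa_b)$. For $j>\kappa_b$, use $\log(1+x)\le x$. These terms total at most $C\kappa_b\log^2(2+s/\kappa_b)$. The weighted estimate follows.

For the unweighted norm, put $K=\sup_z\|H(z)\|$. By (A.2),

$$\|W\|\le C,\qquad\sum_j\sigma_j(W^{-1})^{3/2}\le Cs .$$

Lemma B.1 applies to $Y(z)=WR(z)E_0/(2K\|W\|)$. The eigenvalues of $YY^T$ majorize its diagonal in the basis $\mathcal B$, and $x^{3/8}$ is concave. Hence

$$\sum_j\sigma_j(Y)^{3/4}\le\sum_{w\in\mathcal B}|w^TY|^{3/4}\le Cs^{1/4}.$$

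Each matrix in (B.6) has the form $I+W^{-1}YZ$ with $\|Z\|\le C\kappa$. We use the inequalities of Weyl and Horn [9, §3.3],

$$|\det(I+U)|\le\prod_j(1+\sigma_j(U)),\qquad\sum_j\sigma_j(UV)^{1/2}\le\sum_j\big(\sigma_j(U)\sigma_j(V)\big)^{1/2}.$$

With $\log(1+x)\le\sqrt x$ and Hölder's inequality, they give

$$\log|\det(I+W^{-1}YZ)|\le C\sqrt\kappa\,\Big(\sum_j\sigma_j(W^{-1})^{3/2}\Big)^{1/3}\Big(\sum_j\sigma_j(Y)^{3/4}\Big)^{2/3}\le C\sqrt{s\kappa}. \qquad∎$$

## Appendix C. Proof of Proposition 3.4

*Proof.* Put $z_0=4s(s+1)$ and $\delta=\eta/(16n^2)$, where the integer $n\ge1$ will be chosen below. Note that $\delta<1/4$.

We first estimate $\Psi$ on both sides of $z_0$. For $z>z_0$, formula (A.4) and the binomial series give $1\le\Psi(z)\le(1-z_0/z)^{-1/2}$. Thus

$$0\le\log\Psi(z_0e^x)\le\log(1/\delta)\qquad(x\ge\delta). \tag{C.1}$$

On the other side, keep only the term $m=\lfloor s\sqrt\delta/2\rfloor$ in (A.4). Since $\binom{2m}m\ge4^m/(2m+1)$,

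$$\Psi(z_0e^{-\delta})\ge\frac{e^{m\delta}(1-\delta/4)^m}{2m+1}\ge\frac{e^{m\delta/2}}{2m+1}\ge\frac\delta8e^{m\delta/4}.$$

Therefore

$$\log\Psi(z_0e^{-\delta})\ge s\delta^{3/2}/8-C\log(1/\delta). \tag{C.2}$$

Now consider the function

$$v(x)=\sum_{j=1}^s\log\Big(1+\frac{e^{-x}}{z_0p_j}\Big),$$

with principal logarithms. It is analytic for $|\operatorname{Im}x|<\eta$. For real $x$ it is real, and $|v(x)-\log\Psi(z_0e^x)|\le\Delta$. On the disk $|x|\le\eta/2$,

$$|v'(x)|\le\sum_j\frac1{|1+z_0p_je^x|}\le\frac s{\sin(\eta/2)}\le\frac{\pi s}\eta,$$

so $|v(x)-v(0)|\le2s$ there. By Cauchy's estimates, the Taylor polynomial $q$ of degree $n$ at $0$ satisfies

$$|v-q|\le2^{1-n}s\qquad\text{on }[-\eta/4,\eta/4].$$

By (C.1), $|q|\le\Delta+\log(1/\delta)+2^{1-n}s$ on $[\delta,\eta/4]$. Map this interval affinely onto $[-1,1]$. The image of $-\delta$ has modulus at most $1+2/n^2$, and the Chebyshev polynomial of degree $n$ is at most $e^2<8$ at $1+2/n^2$. Chebyshev's extremal property bounds $q(-\delta)$ and gives

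$$\log\Psi(z_0e^{-\delta})\le9\big(\Delta+\log(1/\delta)+2^{1-n}s\big). \tag{C.3}$$

Choose $n=\lceil C_2\ell\rceil$, with the absolute constant $C_2$ large enough that $18\cdot2^{-n}\le\delta^{3/2}/16$. Then $\delta\asymp\eta/\ell^2$ and $\log(1/\delta)\le C\ell$. Comparing (C.2) with (C.3) proves the proposition. ∎

## Appendix D. Two Specific Preconditioners

### D.1. The polar factor

Write $A=PU$, with $P=(AA^T)^{1/2}$ and $U$ orthogonal, and take $Q=I$. Up to an orthogonal factor, this is the SVD preconditioner that Leveque *et al.* [12] introduced for IRK methods. Since $P$ is symmetric positive definite, the pair has angle $\pi$, and an orthogonal change of stage basis decouples the subsolves. We have

$$H(z)^{-1}=(I+zP)^{-1}+zP(I+zP)^{-1}U,\qquad H(z)=R(z)+(I-R(z))U^T .$$

Hence

$$\kappa\le2\Big(1+2\sup_{z\ge0}\|R(z)\|\Big). \tag{D.1}$$

Lemma A.2 gives $\kappa\le Cs$, which completes the proof of Theorem 3.1.

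Taking the polar decomposition in the $b$-inner product gives $\kappa_b\le Cs$ in the same way. This proves the upper bound of Theorem 3.2 for $\eta>1/2$.

For the parabolic problem, $A$ is replaced by the accretive matrix $\hat A$. Then $\|(I+z\hat A)^{-1}\|_b\le1$, and the weighted form of (D.1) gives $\kappa_b\le6$.

### D.2. Selective damping

Let $\eta\le1/2$ and $\gamma=5s\eta$. Adding damping to a preconditioner is familiar from the Helmholtz equation [5]. Here we add it only where the eigenvalues require it.

Let $\mathcal E$ be the real invariant subspace of $D$ belonging to the eigenvalues with $\operatorname{Re}\lambda_j\le\gamma$. Let $\Pi$ be the $b$-orthogonal projection onto $\mathcal E$, and define

$$Q=I+2\gamma\hat A\Pi,\qquad P=A .$$

The matrix $P^{-1}Q=D^2+2\gamma D\Pi$ leaves $\mathcal E$ invariant. Its eigenvalues are $\lambda_j(\lambda_j+2\gamma)$ for $\operatorname{Re}\lambda_j\le\gamma$, and $\lambda_j^2$ otherwise. By (A.8) and $|\lambda_j|\le5s$, each has argument at most

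$$\pi-\frac{2\gamma}{5s+2\gamma}\le\pi-\eta$$

in absolute value. So the pair has angle $\eta$.

Since $\mathcal E$ is invariant under $G(\pm\omega)$,

$$H(\omega^2)=I+\gamma\,\Pi\big(G(\omega)+G(-\omega)\big)\Pi .$$

The second term is accretive, so $\|H(\omega^2)^{-1}\|_b\le1$. The nonzero eigenvalues of $\Pi G(\pm\omega)\Pi$ are the numbers $(\lambda_j\pm\mathrm i\omega)^{-1}$ with $\operatorname{Re}\lambda_j\le\gamma$. Thus (A.5) and (A.6) give

$$\kappa_b\le1+6\gamma\sum_{\operatorname{Re}\lambda_j\le\gamma}\frac1{\operatorname{Re}\lambda_j}\le1+C\gamma\sqrt{\gamma/s}\le1+Cs\eta^{3/2}.$$

This completes the proof of Theorem 3.2. ∎
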